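# How Many Resolution Tiers Does Token Allocation Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Token allocation gives every retrieved video frame its own token count, whereas many systems offer only a few resolution tiers. Barik, Lai, and Yan showed that tiers are suboptimal for their allocation objective, but did not quantify the loss. We determine it in the worst case. The best fixed menu of $k$ tiers guarantees exactly $\cos^2\frac{\pi}{2k+2}$ of the optimum. This holds for every video length, budget, and redundancy penalty, provided that $d+1$ frames may leave the menu, where $d$ is the embedding dimension. When tiers are tuned to each query, the number needed for a $1-\varepsilon$ guarantee lies between $\pi/\sqrt{12\varepsilon}+d-4$ and $\pi/\sqrt{12\varepsilon}+3d+7$. Diminishing returns and redundancy therefore contribute additively. With nonnegative similarities, the number is instead $\Theta(\varepsilon^{-1/2}\log(2+d\sqrt\varepsilon))$.

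## 1. Introduction

A vision-language model can read only a small part of a long video, so a retrieval system must decide how much detail each frame deserves. Top-$K$ retrieval uses one token count for all selected frames. AdaAlloc [2] uses two, and Q-Frame [3] uses three. Barik, Lai, and Yan [1] remove this restriction. They fit the value of $b$ tokens by $b/(b+\tau)$, subtract a quadratic redundancy penalty, and optimize all counts jointly.

They also prove that giving equal interior counts to frames of unequal relevance is suboptimal when the penalty is absent. However, this does not say whether three well-chosen tiers lose one percent of the objective or nearly all of it. We ask: *how many distinct token counts does a near-optimal allocation need?*

Our starting point is that *token counts should be measured by an angle*. If $b=\tau\tan^2\theta$, the token value is $\sin^2\theta$, and the worst relative loss between two tiers depends only on their angular distance. All counts fit in a quarter circle, however long the video is. Turning this observation into tight bounds takes three steps.

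**Designing a fixed menu.** Equally spaced angles give the best menu, and we compute the exact guarantee of every other menu as well (Sec. 3.2).

**Tuning tiers to the query.** Randomly shifting the angles cuts the loss by a factor of three, but controls the budget and the weighted sum of embeddings only on average. We splice all shifts into one allocation using $O(d)$ extra tiers, and prove a matching lower bound (Sec. 3.3).

**Accounting for cancellation.** The linear dependence on $d$ comes from embeddings that cancel each other. Without negative similarities, it becomes logarithmic (Sec. 3.4).

Our contributions are:

- The optimal fixed menu and its exact guarantee, in closed form.
- The law $\pi/\sqrt{12\varepsilon}+\Theta(d)$ for tuned tiers, with explicit bounds for all $\varepsilon$ and $d$.
- Matching bounds, up to constant factors, for nonnegative similarities.

## 2. Related Work

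**Tiered video understanding.** AdaAlloc [2], Q-Frame [3], and FramePack-U [4] assign frames to a few resolutions and evaluate their choices empirically. The closest theoretical statement is the qualitative lemma on tiered allocation in [1]. We know of no earlier approximation guarantee for tiers under this objective.

**Allocation with few levels.** Losses of order $1/k^2$ are familiar from priority service [5]. Roundy [6] showed that tuning the base of a power-of-two inventory policy improves its guarantee from 94% to 98%, and Teo and Bertsimas [7] analyze such policies by randomized rounding. Our comparison of fixed and tuned tiers follows this model. For general concave functions, Magnanti and Stratila [8] show that the number of linear pieces must grow logarithmically with the range. Our bounds use the rational curve to avoid any dependence on the range, and they cover a nonseparable objective.

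**Quantization.** Companding and dithering are classical [9]. Recent work gives high-resolution asymptotics for Bregman losses [10], optimal mean-preserving levels with hyperbolic spacing [11], and unbiased dithered nonuniform quantizers [12]. Our upper bound needs a deterministic allocation that also preserves $d$ linear statistics under a hard budget. Our lower bound for nonnegative similarities adapts the harmonic witness used by Zadeh and Constantinides [13].

**Rounding and splitting.** We use vertex rounding as in Beck and Fiala [14] and pairwise dependent rounding as in Srinivasan [15]. Repeated use of the Hobby–Rice theorem [16] is standard in necklace splitting [17]. Here, one application serves all pairs in a round, which keeps the total overhead linear in $d$.

## 3. Method

### 3.1. Problem Formulation

We use the continuous problem of [1] with one modality. There are $N$ items with relevances $r_i\ge0$ and unit embeddings $x_i\in\mathbb R^d$, which form the columns of $X$. Given a penalty $\eta\ge0$, a budget $B>0$, and a per-item cap $m\in(0,\infty]$, the problem is to maximize

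$$
J(z)=r^\top z-\eta\|Xz\|^2,\qquad z_i=v(b_i)=\frac{b_i}{b_i+\tau},
$$

subject to $0\le b_i\le m$ and $\sum_i b_i\le B$. We write $J^\star$ for the optimum and set $v(\infty)=1$. The case $d=0$ means that the penalty is absent. The *tiers* of an allocation are its distinct positive token counts. All proofs are in the appendix.

### 3.2. Designing a Fixed Menu

A *menu* $T$ consists of counts $0=t_0<t_1<\dots<t_k\le m$, chosen before the video, query, and budget are known. With $\theta_j=\arctan\sqrt{t_j/\tau}$, define

$$
\rho(T)=\min\Big\{\min_{1\le j\le k}\cos^2(\theta_j-\theta_{j-1}),\ \frac{v(t_k)}{v(m)}\Big\}. \tag{1}
$$

**Proposition 1.** *Let $\rho=\rho(T)$.*

*(a) Every instance has a feasible allocation of value at least $\rho J^\star$ in which all but at most $d+1$ counts belong to $T$.*

*(b) If $B\ge t_k$, some feasible allocation with all counts in $T$ has value at least*
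$$(1-t_k/B)\,\rho J^\star-\tfrac12\eta(d+1)(1-\rho).$$

*(c) The factor $\rho$ cannot be increased, even with $\eta=0$, arbitrarily large budgets, and any fixed number of exceptional items.*

*(d) The unique best menu with $k$ tiers is $t_j=\tau\tan^2(j\delta)$, with $\rho=\cos^2\delta$, where $\delta\in(0,\frac{\pi}{2k+2}]$ solves $\sin k\delta=\sqrt{v(m)}\cos\delta$. Without a cap,*
$$t_j=\tau\tan^2\frac{j\pi}{2k+2},\qquad \rho=\cos^2\frac{\pi}{2k+2}.$$

The allocation in (a) is obtained from the continuous optimum by one linear program. The uncapped guarantee also extends to the full model of [1], with subtitles and item-specific caps (Sec. A.1).

### 3.3. Tuning Tiers to the Query

Let $K(\varepsilon,d)$ be the least $k$ such that every instance of dimension $d$ has a feasible allocation with at most $k$ tiers and value at least $(1-\varepsilon)J^\star$. The tiers may now depend on the instance, and no exceptional items are allowed. Our main result is the following.

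**Proposition 2.** *For all $0<\varepsilon<1$ and $d\ge0$,*

$$
\frac{\pi}{\sqrt{12\varepsilon}}+d-4\ \le\ K(\varepsilon,d)\ \le\ \frac{\pi}{\sqrt{12\varepsilon}}+3d+7 .
$$

For fixed $d$ and small $\varepsilon$, tuning saves a factor of $\sqrt3$ over an uncapped fixed menu, which needs about $\pi/(2\sqrt\varepsilon)$ tiers. Redundancy does not change this constant.

For large $\varepsilon$, the dimension is a sharp threshold. The proof shows that for $d\ge3$, using $d-1$ tiers guarantees no positive fraction of the optimum. By Proposition 1, $d+2$ tiers already guarantee one half.

### 3.4. Restricting to Nonnegative Similarities

The lower bound above uses a large penalty and negative similarities. Let $K_+(\varepsilon,d)$ be defined like $K$, but over instances with $x_i^\top x_j\ge0$ for all $i,j$.

**Proposition 3.** *Uniformly for $0<\varepsilon\le1/36$ and $d\ge0$,*

$$
K_+(\varepsilon,d)=\Theta\big(\varepsilon^{-1/2}\log(2+d\sqrt\varepsilon)\big).
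$$

## 4. Evaluation

We evaluate Eq. (1) at the fitted value $\tau=38$ of [1]. These figures are worst-case guarantees on the objective. They are not measurements of answer accuracy.

| Tiers | Best $\rho$ | Whole-token menu | Its $\rho$ |
|---|---|---|---|
| 1 | 50.0% | 38 | 50.0% |
| 2 | 75.0% | 13, 114 | 74.5% |
| 3 | 85.3% | 7, 38, 221 | 84.4% |
| 5 | 93.3% | 3, 13, 38, 114, 529 | 92.6% |

*Table 1. Guarantees of uncapped menus, rounded down.*

**Tier placement matters.** With a cap of 256 tokens, selecting only full-resolution frames has $\rho\approx13\%$, while the single tier 33 gives 53%. Halving the side length twice yields the tiers $\{16,64,256\}$ and gives 70%. The tiers $\{5,28,124\}$ give 87%.

**Removing the exceptions is cheap at the reported penalty.** For $\eta=2.67\times10^{-5}$ as in [1], $d\le1200$, and the three-tier menu of Table 1, the additive term in Proposition 1(b) is below $0.003$. The optimal objective values reported in [1] all exceed $0.45$.

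## 5. Conclusion

The number of tiers needed for near-optimal token allocation is bounded independently of video length and budget. Diminishing returns account for $\pi/\sqrt{12\varepsilon}$ tuned tiers, and redundancy adds a term linear in the embedding dimension. The exact coefficient of $d$ remains open. Our upper bound for tuned tiers is also an existence proof, and we do not give a polynomial-time algorithm that attains it.

# Appendix

## A. Derivations and Proofs

We rescale token counts so that $\tau=1$. A token value $z$ then costs $c(z)=z/(1-z)$ tokens. We use $J(sz)\ge sJ(z)$ for $0\le s\le1$ throughout.

For a finite set $W$ of token values containing $0$, let $c_W$ be the piecewise-linear interpolant of $c$ at $W$. On $[0,\max W]$, it is convex, increasing, and at least $c$. Adding points of this interval to $W$ can only lower it. We call $\sum_i c_W(y_i)$ the *$W$-cost* of $y$.

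### A.1. Guarantees of a Fixed Menu

**Lemma 1 (Rounding).** *Let $y\in[0,\max W]^N$.*

*(a) There is $y'$ with the same $W$-cost, $Xy'=Xy$, $J(y')\ge J(y)$, and at most $d+1$ coordinates outside $W$.*

*(b) Let $g_i$ be the length of the gap of $W$ containing $y_i$, with $g_i=0$ if $y_i\in W$. There is $y'$ with the same $W$-cost, at most one coordinate outside $W$, and $J(y')\ge J(y)-\frac\eta2\sum_i g_i^2$. The same bound is attained in $W^N$ if the $W$-cost may increase by $c(\max W)$.*

*Proof.* Freeze the coordinates in $W$ and confine every other coordinate to its closed gap. The $W$-cost is affine on this box.

For (a), fixing $Xy$ and the $W$-cost imposes $d+1$ linear equations. Take a vertex of the resulting polytope that maximizes $r^\top y'$. At most $d+1$ of its coordinates are interior to their gaps.

For (b), while two coordinates are interior, move them along the line that preserves the $W$-cost until one reaches an endpoint. Choose between the two directions at random so that the increment $\Delta$ has conditional mean zero. For the last assertion, also round the remaining coordinate without bias.

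Each increment has at most two nonzero entries, so $\|X\Delta\|^2\le2\|\Delta\|^2$. Martingale increments are orthogonal, and a variable confined to an interval of length $g_i$ has variance at most $g_i^2/4$. Hence

$$
J(y)-\mathbb EJ(y')=\eta\,\mathbb E\|X(y'-y)\|^2\le2\eta\,\mathbb E\|y'-y\|^2\le\frac\eta2\sum_i g_i^2 .
$$

Some outcome is at least as good as the mean. ∎

**Proof of Proposition 1.** Let $\hat v$ interpolate $v$ linearly at $T$ and be constant beyond $t_k$. Between consecutive counts $s=\tan^2\alpha$ and $t=\tan^2\beta$,

$$
\frac{\hat v(b)}{v(b)}=\frac{(1+b)(1+st/b)}{(1+s)(1+t)}\ \ge\ \frac{(1+\sqrt{st})^2}{(1+s)(1+t)}=\cos^2(\beta-\alpha).
$$

Equality holds at $b=\sqrt{st}$, in the limit if $s=0$. Therefore $\rho=\inf_{0<b\le m}\hat v(b)/v(b)$. Let $b^\star$ be optimal, $z^\star=v(b^\star)$, and $W=v(T)$.

*(a)* We have $\rho z_i^\star\le\hat v(b_i^\star)$, and $c_W$ inverts $\hat v$ on $[0,t_k]$. Thus $\rho z^\star$ has $W$-cost at most $B$. Apply Lemma 1(a).

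*(b)* The point $(1-t_k/B)\rho z^\star$ has $W$-cost at most $B-t_k$. Apply Lemma 1(a) and then Lemma 1(b). At most $d+1$ gaps contribute, and each has length $\sin(\beta-\alpha)\sin(\beta+\alpha)\le\sqrt{1-\rho}$.

*(c)* Take $\eta=0$, $r_i=1$, and $B=Nb$, so that $J^\star=Nv(b)$. Since $\hat v$ is concave and nondecreasing, an allocation with $e$ exceptions has value at most $N\hat v(b)+e$. Let $N\to\infty$ and take the infimum over $b$.

*(d)* On $[0,\frac{\pi}{2k+2}]$, the function $\sin k\delta/\cos\delta$ increases from $0$ to $1$, so $\delta$ is well defined. The stated menu respects the cap and attains $\cos^2\delta$. Any menu that does at least as well has all angular gaps at most $\delta$, and has $\sin\theta_k\ge\sqrt{v(m)}\cos\delta=\sin k\delta$. This forces $\theta_j=j\delta$. ∎

The proof of (a) permits a different menu for each item and does not use the norms of the embeddings. In the full model of [1], give item $i$ the tiers $\min\{\tau_i\tan^2\frac{j\pi}{2k+2},b_i^{\max}\}$. Then (a) holds with factor $\cos^2\frac{\pi}{2k+2}$, where $d$ is the sum of the two embedding dimensions.

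### A.2. Upper Bound for Tuned Tiers

We may replace $m$ by $\min\{m,B\}$, so assume $m<\infty$. We first construct a random menu and then remove its randomness.

**Lemma 2 (Random shift).** *Let $0<\delta<\pi$. There are nondecreasing maps $Q_u:[0,m]\to[0,m]$, for $u\in[0,\delta)$, each taking at most $\lceil\pi/(2\delta)\rceil+2$ values. For every $b$, the count $Q_u(b)$ is piecewise continuous in $u$, and for uniform $u$,*

$$
\mathbb E\,Q_u(b)=b,\qquad \mathbb E\,v(Q_u(b))\ge\Big(\frac{\sin\delta}{\delta}\Big)^2v(b).
$$

*Proof.* Let $\theta_{\max}=\arctan\sqrt m$, and let $[s]$ denote $s$ clipped to $[0,\theta_{\max}]$. For $0\le a\le\theta_{\max}+\delta$, define

$$
P(a)=\frac1\delta\int_{a-\delta}^a\tan^2[s]\,ds,\qquad V(a)=\frac1\delta\int_{a-\delta}^a\sin^2[s]\,ds .
$$

The function $P$ increases strictly from $0$ to $m$. Given $b=P(a)$, set $Q_u(b)=\tan^2[s]$, where $s$ is the point of $u+\delta\mathbb Z$ in $(a-\delta,a]$. This point is uniform on that interval and nondecreasing in $a$. At most $\lceil\pi/(2\delta)\rceil$ lattice points lie in $(0,\theta_{\max})$. It remains to bound $V$.

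Put $\alpha=[a-\delta]$, $\beta=[a]$, and $g=\beta-\alpha$. Differentiation gives $V'=\cos^2\alpha\cos^2\beta\,P'$. Let $p$ and $q$ be the lengths of the parts of $[a-\delta,a]$ below $0$ and above $\theta_{\max}$, so that $p+q=\delta-g$. Then

$$
\begin{aligned}
\delta(1+P)\cos\alpha\cos\beta&=\sin g+p\,\frac{\cos\beta}{\cos\alpha}+q\,\frac{\cos\alpha}{\cos\beta}\\
&\ge\sin g+(\delta-g)\cos g\ \ge\ \sin\delta .
\end{aligned}
$$

The first inequality holds because $p>0$ implies $\alpha=0$, and because $\cos\alpha\ge\cos\beta$. The second is concavity of the sine on $[0,\pi]$. Hence $V'\ge(\sin\delta/\delta)^2P'/(1+P)^2$. Integrating from $0$ gives $V\ge(\sin\delta/\delta)^2v(P)$. ∎

A *profile* is a right-continuous step function $f:[0,N)\to[0,m]$. Item $i$ occupies $[i-1,i)$, so a profile may temporarily split an item among several counts.

We use the **Hobby–Rice theorem** [16]: for any $D$ integrable real functions on a bounded interval, there is a $\pm1$-valued function with at most $D$ sign changes whose product with each of them has integral zero.

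**Lemma 3 (Splicing).** *Let $\Phi(f)=\int_0^N F(s,f(s))\,ds$, where $F$ is bounded, Borel, and $\mathbb R^D$-valued. Given $2^L$ profiles with at most $q$ jumps each, there is a profile with fewer than $q+2D$ jumps whose $\Phi$ equals their average $\Phi$.*

*Proof.* Suppose $2n$ profiles remain, and pair them as $(f_j,\tilde f_j)$. Place $n$ copies of $[0,N)$ end to end, and put the function $F(s,f_j(s))-F(s,\tilde f_j(s))$ on copy $j$. Apply Hobby–Rice once to the whole concatenation.

On copy $j$, form a new profile that follows $f_j$ where the sign is positive and $\tilde f_j$ elsewhere. The $n$ new profiles have the same average $\Phi$ as the old ones. So do the $n$ profiles obtained from the opposite sign.

Away from the sign changes, each old jump appears in exactly one of these two families, and no new jump appears. Each sign change contributes at most one jump to each family. Thus one family has at most half the old total number of jumps, plus $D$. Keeping it raises the average number of jumps per profile by at most $D/n$. The sum of $D/n$ over $n=2^{L-1},\dots,2,1$ is less than $2D$. ∎

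Intuitively, early rounds share their $D$ cuts among many profiles, so only the last few rounds are costly.

**Proof of the upper bound in Proposition 2.** Set $\delta=\sqrt{3\varepsilon}$ and $k=\lceil\pi/\sqrt{12\varepsilon}\rceil$. Then $(\sin\delta/\delta)^2\ge(1-\varepsilon/2)^2\ge1-\varepsilon$.

*Construction.* Sort the items so that the optimal counts $b_i^\star$ are nondecreasing. By Lemma 2, there are $p_i\in[0,1]$ with $p_i\,\mathbb E\,v(Q_u(b_i^\star))=(1-\varepsilon)z_i^\star$. For a profile $f$, define

$$
y_i(f)=p_i\int_{i-1}^i v(f(s))\,ds,\qquad \Phi(f)=\Big(Xy(f),\ r^\top y(f),\ \int_0^N f\Big)\in\mathbb R^{d+2}.
$$

Let $f_u$ equal $Q_u(b_i^\star)$ on $[i-1,i)$. It is monotone, so it has at most $k+1$ jumps. Moreover,

$$
\mathbb E\,\Phi(f_u)=\Big((1-\varepsilon)Xz^\star,\ (1-\varepsilon)r^\top z^\star,\ \sum_i b_i^\star\Big).
$$

Apply Lemma 3 to $2^L$ equally spaced shifts. The resulting profile $f$ has at most $k+2d+4$ jumps. Riemann sums converge, so as $L\to\infty$,

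$$
\int_0^N f\le B+o(1),\qquad J(y(f))\ge(1-\varepsilon)J^\star-o(1).
$$

*Rounding.* Let $W$ consist of $0$ and the at most $k+2d+5$ values of $v\circ f$. Monotonicity of $c_W$ and Jensen's inequality give $c_W(y_i(f))\le\int_{i-1}^i f$. Lemma 1(a) therefore yields an allocation with at most $k+3d+6$ tiers, cost at most $B+o(1)$, and value at least $(1-\varepsilon)J^\star-o(1)$.

Take a convergent subsequence in $[0,m]^N$. The limit is feasible and has value at least $(1-\varepsilon)J^\star$. Passing to a limit cannot increase the number of tiers. ∎

### A.3. Lower Bound for Tuned Tiers

We build instances with a prescribed optimum. Let $m=\infty$, and let $z\in(0,1)^N$ satisfy $\eta Xz=0$. Set

$$
r_i=c'(z_i)=\frac1{(1-z_i)^2},\qquad B=\sum_i c(z_i),\qquad \mu_i=r_iz_i .
$$

We call $\mu_i$ the *weight* of item $i$. For scalars $z,w$, let $\ell(z,w)=\frac{(z-w)^2}{z(1-w)}$. Direct calculation gives $c(w_i)-c(z_i)-r_i(w_i-z_i)=\mu_i\ell(z_i,w_i)$. Hence every feasible vector $w$ of token values satisfies

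$$
J(z)-J(w)\ \ge\ \sum_i\mu_i\,\ell(z_i,w_i)+\eta\|Xw\|^2 . \tag{2}
$$

In particular, $J^\star=J(z)=\sum_i\mu_i$.

**Lemma 4 (Hard token values).** *For $k\ge0$, let $\omega=\frac{\pi}{2k+3}$ and $\lambda_k=2-2\sin\omega/\omega$. For every $\lambda<\lambda_k$, there is a finite list of values $z_i\in(0,1)$ such that*
$$\sum_i\mu_i\ell(z_i,w_i)\ge\lambda\sum_i\mu_i$$
*whenever the $w_i\in[0,1)$ take at most $k+1$ distinct values.*

*Proof.* We first show that one value $w$ serves only a short interval. The function $(z-w)/\sqrt{1-w}$ decreases in $w$, so $\ell(z,\cdot)$ decreases up to $z$ and increases afterward. For $0<\sigma_1<\sigma_2<1$, comparing $w$ with $\sigma_1\sigma_2$ gives

$$
\max\{\ell(\sigma_1^2,w),\ \ell(\sigma_2^2,w)\}\ \ge\ \frac{(\sigma_2-\sigma_1)^2}{1-\sigma_1\sigma_2}. \tag{3}
$$

Put $\gamma=\omega/2$ and $\sigma(\theta)=\sin\theta/\cos\gamma$ on $I=(0,\pi/2-\gamma)$. This interval has length $(2k+2)\gamma$. For two angles $\psi\pm u\in I$ with $0<u\le\gamma$, the right side of (3) equals

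$$
\frac{4\sin^2u\,\cos^2\psi}{\cos^2\psi+\sin^2u-\sin^2\gamma}\ \ge\ 4\sin^2u .
$$

The set $\{\theta\in I:\ell(\sigma(\theta)^2,w)<4\sin^2u\}$ is an interval, because $\sigma-w/\sigma$ increases in $\sigma$. It contains no two points at distance $2u$, so its length is at most $2u$.

Now take $z_i=\sigma(\theta_i)^2$, where the $\theta_i$ run over increasingly fine grids in $I$. Repeat grid points so that their $\mu$-weighted distribution function converges uniformly to that of the uniform law on $I$. Any $k+1$ intervals of length $2u$ then carry at most a fraction $u/\gamma+o(1)$ of the weight. Uniformly in the $w_i$, the weighted mean loss is therefore at least

$$
\int_0^\gamma\Big(1-\frac u\gamma\Big)\,d(4\sin^2u)-o(1)=\frac1\gamma\int_0^\gamma4\sin^2u\,du-o(1)=\lambda_k-o(1).\quad∎
$$

**Proof of the lower bound in Proposition 2.** Write $K=K(\varepsilon,d)$. We use the implication

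$$
(1-\varepsilon)\lambda_k\le\varepsilon\quad\Longrightarrow\quad k\ge\frac{\pi}{\sqrt{12\varepsilon}}-2. \tag{4}
$$

Indeed, $\lambda_k\ge\omega^2/3-\omega^4/60$ and $\omega\le\pi/3$ give $1/\lambda_k\le3/\omega^2+1$. The hypothesis then yields

$$
\frac1\varepsilon\le\frac{3(2k+3)^2}{\pi^2}+2\le\frac{3(2k+4)^2}{\pi^2}.
$$

Taking $\eta=0$ in (2) and applying Lemma 4 gives $\lambda_K\le\varepsilon$. By (4), this settles $d\le2$. For $d\ge3$, we add $d$ items that force $d$ distinct but almost equal tiers.

*Construction.* Put $k=\max\{0,K-d+1\}$, and fix $\lambda<\lambda_k$ and $s\in(\varepsilon,1)$. The *main block* consists of $2R$ copies of the list in Lemma 4. Half of the copies have embedding $e_d$, and half have embedding $-e_d$. Choose $\zeta\in(0,1)$ so that $d$ further items of token value $\zeta$ would carry a fraction $s$ of the total weight. Since $\zeta\to1$ as $R\to\infty$, we can fix $R$ with $s\zeta>\varepsilon$.

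For the *anchor block*, let $x_1,\dots,x_{d-1}$ be all but one of the vertices of a regular simplex inscribed in the unit sphere of $e_d^\perp$. They are linearly independent, and their sum is a unit vector. For $a_1,\dots,a_{d-1}$ near $1$, define $a_d>0$ and a unit vector $x_d$ by

$$
a_dx_d=-\sum_{i<d}a_ix_i .
$$

Since $d\ge3$, each $a_d^2-a_i^2$ is a nonzero polynomial in $a_1,\dots,a_{d-1}$. Thus $a$ can have distinct entries and be arbitrarily close to $\mathbf 1$. Give the anchors the token values $\zeta a_i$. The two blocks together satisfy $Xz=0$.

*Forcing $d$ tiers.* Fix such an $a$. For each $\eta$, there is a feasible $w$ with at most $K$ tiers for which the right side of (2) is at most $\varepsilon\sum_i\mu_i$. Let $\eta\to\infty$ and pass to a limit point. It has at most $K$ tiers and satisfies

$$
Xw=0,\qquad \sum_i\mu_i\ell(z_i,w_i)\le\varepsilon\sum_i\mu_i . \tag{5}
$$

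Every linear dependence among the anchors is a multiple of $a$, so the anchor part of $w$ is $\xi a$ for some $\xi\ge0$. If $\xi=0$, then $\ell(z_i,0)=z_i$ shows that the anchors alone lose a fraction close to $s\zeta>\varepsilon$ of the total weight. This contradicts (5) when $a$ is near $\mathbf 1$. Hence the anchors occupy $d$ distinct tiers. In particular, $K\ge d$ and $k=K-d+1$.

*Merging these tiers.* Let $a\to\mathbf 1$ and pass to another limit point. The budgets stay bounded, so all coordinates stay away from $1$ and the inequality in (5) persists. The $d$ anchor tiers merge, leaving at most $k$ tiers. Lemma 4, applied to the main block, gives $(1-s)\lambda\le\varepsilon$. Let $s\downarrow\varepsilon$ and $\lambda\uparrow\lambda_k$. By (4),

$$
K=k+d-1\ge\frac{\pi}{\sqrt{12\varepsilon}}+d-3.\quad∎
$$

### A.4. Nonnegative Similarities

**Proof of Proposition 3.** *Upper bound.* Take the best menu with $\lceil\pi/\sqrt{2\varepsilon}\rceil$ tiers, for which $\rho\ge1-\varepsilon/2$. The proof of Proposition 1(a) gives $y$ with $W$-cost at most $B$, $J(y)\ge\rho J^\star$, $Xy=\rho Xz^\star$, and at most $n=d+1$ coordinates outside $W$.

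Put $Y=\|y\|$, which we may assume positive. Scaling $z^\star$ down cannot improve it, so $r^\top z^\star\ge2\eta\|Xz^\star\|^2$. Together with nonnegativity of the similarities, this gives

$$
\eta Y^2\le\eta\|Xy\|^2\le\eta\|Xz^\star\|^2\le J^\star .
$$

Let $h=\sqrt{\varepsilon/2}$. Add to $W$ the at most $1/h$ coordinates of $y$ that exceed $Y\sqrt h$. Also add the grid

$$
w_0=0,\qquad w_{j+1}=w_j+h\max\{w_j,\ Y/\sqrt n\},
$$

up to its first point above $Y\sqrt h$, discarding points above $\max W$. The enlarged set has $O(h^{-1}\log(2+nh))$ points, and the $W$-cost has not increased.

At most $n$ coordinates remain outside $W$, and each has $g_i\le h\max\{y_i,Y/\sqrt n\}$. Thus $\sum_i g_i^2\le2h^2Y^2$. Lemma 1(b) loses at most $\eta h^2Y^2\le\varepsilon J^\star/2$ and needs at most one further tier.

*Lower bound.* If $d\sqrt\varepsilon<16$, the instances with $\eta=0$ in Sec. A.3 already need $\pi/\sqrt{12\varepsilon}-2=\Omega(\varepsilon^{-1/2})$ tiers.

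Otherwise, set $M=\lfloor1/(6\sqrt\varepsilon)\rfloor$ and $L=\lfloor\log_4(d/M)\rfloor-1$. For $1\le j\le L$ and $1\le l\le M$, let $z$ contain $4^j$ copies of the value $2^{-j-1}(1+l/M)$. There are at most $d$ items, so we may use orthonormal embeddings. With $\eta=1$, $r=2z$, no cap, and a large budget,

$$
J^\star=\|z\|^2\le LM,\qquad J^\star-J(w)=\|w-z\|^2 .
$$

Surround each value with index $j$ by an open interval of radius $2^{-j-2}/M$. These $LM$ intervals are disjoint and exclude $0$. An allocation with at most $LM/2$ tiers misses at least half of them, and each missed interval costs at least $4^j(2^{-j-2}/M)^2=1/(16M^2)$. The relative loss is then at least $1/(32M^2)>\varepsilon$. Hence

$$
K_+(\varepsilon,d)>LM/2=\Omega\big(\varepsilon^{-1/2}\log(2+d\sqrt\varepsilon)\big).\quad∎
$$
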